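# Tight Capacity Dependence of Fixed Regularizers for Smoothed Online Resource Allocation in Cloud Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Jiao, Tulino, Llorca, Jin, and Sala allocate cloud and network resources online by entropic regularization. Their bound on the competitive ratio grows linearly in the largest capacity $C$. We determine how far this dependence can be reduced by changing the regularizer. Workloads and capacities are integers. The regularizer may be any strictly convex, continuously differentiable function of the allocations of the $n$ resources that have a positive reconfiguration price, provided it is fixed before the input arrives. We construct networks on which every such regularizer has ratio $\Omega((\log C)^{n/(n+1)})$ for fixed $n$, and at least $(1-o(1))\ln C/\ln\ln C$ for $n=\lceil\ln\ln C\rceil$. Unrestricted online algorithms achieve $O(n)$ on the same networks. The second bound is tight, including its constant: a power regularizer attains it on every two-tier network with $\ln n=o(\ln C/\ln\ln C)$. In contrast, the entropic regularizer has worst-case ratio at least $(1-o(1))\ln C$ for every choice of its shift and scale.

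***Index Terms*—** Cloud networks, resource reconfiguration, online optimization, regularization, lower bounds.

## I. Introduction

A cloud service pays for a resource in every time slot in which it holds it, and pays again whenever it brings the resource up. Jiao *et al.* [11] balance these costs in multi-tier networks by regularization [5]. In each slot, they replace the reconfiguration cost by a relative entropy to the previous allocation. Their bound on the competitive ratio is at least linear in the largest capacity $C$, and they suggest normalizing the input to reduce it. We ask how much a better analysis, a better regularizer, or normalization can achieve. There are three obstacles.

First, a lower bound against all online algorithms cannot answer the question. General algorithms for chasing convex functions have ratios that are independent of capacity [12]. The argument must use the form of the regularized update.

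Further, a regularizer can couple the clouds, so that the allocation at one cloud sets the speed at which another reacts. Moving one cloud may then move all the others, and the clouds cannot be analyzed separately.

Finally, the entropic regularizer turns out to be suboptimal. A tight answer therefore also needs a different algorithm.

To our knowledge, no earlier result forces the ratio of every regularizer to grow with capacity. Let $n$ be the number of resources with a positive reconfiguration price. For fixed regularizers of these resources, as defined in Section II, and integer workloads and capacities, we make the following contributions.

We construct a network with equal capacities on which every regularizer has ratio $\Omega((\log C)^{n/(n+1)})$ for fixed $n$. For $n=\lceil\ln\ln C\rceil$ the bound becomes $(1-o(1))\ln C/\ln\ln C$, which is exponentially larger than the ratio of unrestricted algorithms.

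We show that $n=2$ already forces this last bound for separable regularizers, and forces $(1-o(1))\ln C$ for the algorithm of [11]. Neither normalization nor the predictive algorithm RFHC of [11] avoids these bounds.

We prove that a power regularizer has ratio $O(\log n+\log C/\log\log C)$ on every two-tier network. Its ratio is at most $(1+o(1))\ln C/\ln\ln C$ when $\ln n=o(\ln C/\ln\ln C)$. For $n=1$, we match the lower bound up to a constant factor with a ratio of $O(\sqrt{\log C})$.

## II. Model Formulation

### A. Models and Notations

*System:* We use problem $\mathbf{P_1}$ of [11]. Each tier-1 cloud $j$ has links to a set $\mathcal I_j$ of tier-2 clouds. A *resource* $e$ is a tier-2 cloud or a link. It has an integer capacity $C_e\le C$, a reconfiguration price $b_e\ge0$, and an operating price $a_{et}\ge0$ in slot $t$. We call $e$ *stateful* if $b_e>0$ and *stateless* otherwise. There are $n\ge1$ stateful resources, and their allocations form the *state*. We write $x(S)=\sum_{e\in S}x_e$ and $[s]^+=\max\{s,0\}$.

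*Workload:* In slot $t$, tier-1 cloud $j$ receives an integer workload $\lambda_{jt}\ge0$. Let $K_t$ be the set of allocations that can carry the workloads, and assume it is nonempty. Allocations may be fractional. By the max-flow min-cut theorem, $K_t$ is defined by $0\le x_e\le C_e$ and the inequalities
$$\sum_{i\in I'}x_i+\sum_{j\in J'}\ \sum_{i\in\mathcal I_j\setminus I'}x_{(i,j)}\ \ge\ \sum_{j\in J'}\lambda_{jt}\tag{1}$$
for all sets $I'$ of tier-2 clouds and $J'$ of tier-1 clouds.

### B. Problem Formulation

Starting from $x_0=0$, an online algorithm sees $a_t$ and $K_t$ and then chooses $x_t\in K_t$. Its cost is
$$\sum_t\langle a_t,x_t\rangle+\sum_t\sum_e b_e[x_{et}-x_{e,t-1}]^+.$$
It is *$\rho$-competitive*, for $\rho\ge1$, if its cost is at most $\rho\cdot OPT$ plus a constant independent of the input. Our lower bounds allow any such constant. Our upper bounds need none.

A *regularizer* is a strictly convex, continuously differentiable function $\Phi$ on the box of states. It may depend arbitrarily on the network, including its capacities and reconfiguration prices. The corresponding *regularized algorithm* chooses
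$$x_t\in\arg\min_{x\in K_t}\ \langle a_t,x\rangle+\Phi(x)-\langle\nabla\Phi(x_{t-1}),x\rangle.\tag{2}$$
A regularizer is *separable* if it is a sum of functions of single resources. The entropic regularizer of [11] has the terms
$$\frac{b_e}{\eta}\big((x_e+\varepsilon)\ln(x_e+\varepsilon)-x_e\big),\tag{3}$$
where [11] takes $\eta=\ln(1+C_e/\varepsilon)$.

*Remarks:* As in (3), stateless resources are not regularized. The definition also excludes auxiliary state variables, and regularizers or step sizes that change during the input.

Without these restrictions, ratio $2(n+1)$ is achievable for all capacities. Sellke [12, Theorem 1.1] gives a $(d+1)$-competitive algorithm for chasing nonnegative convex functions in any $d$-dimensional normed space. Apply it to the states, with norm $\sum_e b_e|x_e|$ and functions $x\mapsto\min_{z\in K_t}\{\langle a_t,z\rangle+2\|x-z\|\}$, and play the minimizing $z$. Total movement is at most twice the reconfiguration cost, which gives the factor 2.

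## III. Lower Bound for Every Regularizer

### A. Key Idea

Write $\theta(x)=\nabla\Phi(x)$. Strict convexity gives
$$\langle\theta(z)-\theta(x),z-x\rangle>0\quad\text{for all states }z\ne x.\tag{4}$$
The algorithm remembers only its state. An input that returns it to an earlier state can therefore be repeated forever, and each such cycle constrains $\theta$. We proceed as follows.

- **Step 1:** Construct a network in which prices steer the algorithm between prescribed states.
- **Step 2:** Define the *height* of a cloud, which is the increase in $\theta$ needed to fill it to a given level, and bound it from both sides.
- **Step 3:** Show that the height of cloud $i$ grows at a rate proportional to the height of cloud $i+1$.
- **Step 4:** Integrate this inequality along the $n$ clouds.

### B. Network Design

The network $\mathcal N(n,C)$ has one tier-1 cloud, linked to tier-2 clouds $0,1,\dots,n$. All capacities equal $C$. Clouds $1,\dots,n$ have reconfiguration price 1. Cloud 0 and the links are stateless. States are thus vectors in $[0,C]^n$.

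**Step 1.** A *slot of type* $(S,\gamma,D)$ is specified by $S\subseteq\{1,\dots,n\}$, a price $\gamma\ge0$, and an integer workload $D\in[0,C]$. The links to $S\cup\{0\}$ have operating price 0. The other links and cloud 0 have operating price $\gamma$. Clouds $1,\dots,n$ have operating prices $a_1,\dots,a_n$, chosen below.

Every state is feasible in such a slot, because cloud 0 can take the whole workload. The least operating cost in state $x$ is
$$\langle a,x\rangle+\gamma[D-x(S)]^+.\tag{5}$$
A slot of type $(\emptyset,0,0)$ is called a *release*.

*Lemma 1:* Let $x,z$ be states with $z(S)\le D$. Suppose that $\theta_l(z)\le\theta_l(x)+\gamma\mathbf 1[l\in S]$ whenever $z_l>0$. Then the slot of type $(S,\gamma,D)$ with prices
$$a_l=\big[\theta_l(x)+\gamma\mathbf 1[l\in S]-\theta_l(z)\big]^+\tag{6}$$
moves the algorithm from $x$ to $z$.

*Proof:* Minimize (2) over the stateless resources using (5). Since $z(S)\le D$, the resulting function of the state has the subgradient $a-\gamma\mathbf 1_S+\theta(z)-\theta(x)$ at $z$. This vector is nonnegative, and it vanishes wherever $z_l>0$. So $z$ is a minimizer, and it is unique by strict convexity. □

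All slots in the proofs of Lemmas 2–5 use the prices (6).

*Lemma 2:* Let the algorithm be $\rho$-competitive. Suppose a finite sequence of slots takes it from a state $x$ with $\|x\|_1\le C$ back to $x$, at cost at least $A$. If the sequence can be served from the empty allocation at cost $B$, then $A\le\rho B$.

*Proof:* By Lemma 1, a slot of type $(\{1,\dots,n\},\gamma,C)$ with large $\gamma$ moves the algorithm from 0 to $x$. Follow it by $k$ copies of the sequence. The algorithm pays at least $kA$, and the optimum is at most $kB$ plus a constant. Let $k\to\infty$. □

### C. Geometric Interpretation

This subsection is informal. An operating price lowers one coordinate of $\theta$, while a workload raises the coordinates of all eligible clouds equally.

Suppose cloud $i$ holds about $u$ units and cloud $i+1$ is empty. The adversary offers a workload of about $u$ to both, then uses a price to lower cloud $i$, and repeats. The optimum buys $u$ units of cloud $i+1$ once. The algorithm keeps buying back cloud $i$ until $\theta_{i+1}$ has climbed through the height $h_{i+1}$ of that cloud.

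A ratio of $\rho$ therefore requires $dh_i/d\ln u\gtrsim h_{i+1}/\rho$. For the last cloud, comparison with cloud 0 gives $dh_n/d\ln u\gtrsim1/\rho$. After $n$ integrations, $h_1\gtrsim(\ln C)^n/(n!\,\rho^n)$. But $h_1\lesssim\rho$, since otherwise the algorithm relies on cloud 0 for too long.

### D. Competitive Analysis

*Theorem 1:* If a regularized algorithm is $\rho$-competitive on $\mathcal N(n,C)$, then
$$\ln C\ \le\ \big(n!\,(\rho+2)^{n+1}\big)^{1/n}+3(n+1)\ln(40\rho^2).\tag{7}$$
Consequently, as $C\to\infty$ and uniformly over regularizers:

1. for fixed $n$, $\ \rho\ge(1-o(1))\big((\ln C)^n/n!\big)^{1/(n+1)}$;
2. for $n=\lceil\ln\ln C\rceil$, $\ \rho\ge(1-o(1))\ln C/\ln\ln C$.

*Remarks:* In the first case an unrestricted algorithm has a constant ratio, and in the second it has ratio $O(\log\log C)$. The theorem assumes neither separability nor any quantitative bound on the curvature of $\Phi$.

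The remaining steps prove the theorem. Fix a $\rho$-competitive regularized algorithm, and put
$$R=\rho+2,\qquad Q=40\rho^2.$$

**Step 2.** For a positive integer $M$, call a state $x$ *$(i,M)$-ready* if
$$x_l>2\rho M\ \ (l<i),\qquad x_l=0\ \ (l\ge i),\qquad \|x\|_1<C-2\rho M.$$
The next lemma uses competitiveness to limit the coupling between clouds.

*Lemma 3:* For an $(i,M)$-ready state $x$, there is a continuous path of states $q(u)$, $0\le u\le M$, with $q(0)=x$, such that:

1. $q(u)_i=u$, and $q(u)_l=0$ for $l>i$;
2. $\theta_l(q(u))=\theta_l(x)$ for $l<i$;
3. $\|q(u)-x\|_1\le\rho M$;
4. the *height* $h(u)=\theta_i(q(u))-\theta_i(x)$ is continuous and strictly increasing.

*Proof:* Let $q(u)$ minimize $\Phi(z)-\langle\theta(x),z\rangle$ over the states satisfying property 1. The minimizer is unique, so it depends continuously on $u$ by compactness. Also $q(0)=x$.

Call $u$ *interior* if $0<q(u)_l<C$ for all $l<i$. For interior $u$, first-order optimality gives property 2, and (4) then gives $h(u)\ge0$. By Lemma 1, a slot of type $(\{i\},h(u),\lceil u\rceil)$ moves the algorithm from $x$ to $q(u)$, with $a_i=0$. A release moves it back.

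The algorithm pays at least $\|q(u)-x\|_1$ for this cycle. Offline, it suffices to buy $\lceil u\rceil\le M$ units of cloud $i$ and drop them in the release. Lemma 2 gives property 3 for this $u$.

Conversely, property 3 and readiness imply that $u$ is interior. The set of interior $u$ is therefore both open and closed in $[0,M]$. It contains 0, so it is the whole interval. Property 4 follows by applying (4) to two points of the path. □

Every state on such a path has norm less than $C$, so Lemma 2 applies to cycles that start on it.

*Lemma 4:* The height of an $(i,M)$-ready state satisfies
$$h(M)\le R,\qquad h(1)\ge\frac1\rho,\qquad h(u)\ge\frac{\ln u}{\rho}\quad(1\le u\le M).$$

*Proof:* Move from $x$ to $q(M)$ by a slot of type $(\{i\},h(M),C)$, and return by a release. By (5), the algorithm pays at least $h(M)(C-M)$. Offline, buy $C$ units of cloud $i$. Since $M<C/(2\rho)$, Lemma 2 gives $h(M)\le\rho C/(C-M)\le R$.

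For an integer $k\in[1,M]$, let $\gamma=h(k)-h(k-1)$. Move from $q(k-1)$ to $q(k)$ by a slot of type $(\{i\},\gamma,k)$, and return by a release. The algorithm pays at least 1, while using cloud 0 costs $\gamma k$. Hence $\gamma\ge1/(\rho k)$. Summing over $k\le u$ gives both lower bounds. □

**Step 3.** We now compare consecutive clouds.

*Lemma 5:* Let $i<n$, and let $x$ be $(i,M)$-ready, with path $q$ and height $h$. Suppose that
$$u\ge Q^2,\qquad u'=(1+1/Q)u\le M,\qquad m=\lceil u/Q^2\rceil.$$
Then $q(u)$ and $q(u')$ are $(i+1,2m)$-ready. If both of their heights at $m$ are at least $G$, then
$$h(u')-h(u)\ge\frac{G}{RQ}.$$

*Proof:* Put $\Delta=u'-u=u/Q$ and $\gamma=h(u')-h(u)>0$. We have $\Delta/Q\le m\le2\Delta/Q$, and hence
$$4\rho m\le\frac{\Delta}{5\rho}<u\le\rho M.\tag{8}$$
In $q(u)$ and $q(u')$, the first $i-1$ coordinates exceed $\rho M$, coordinate $i$ is at least $u$, and the norm is less than $C-\rho M$. Readiness follows from (8).

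Let $p(v)$ and $p'(v)$, for $0\le v\le2m$, be the paths that Lemma 3 gives for $q(u)$ and $q(u')$. Write $\sigma(v)=\theta_{i+1}(p(v))$ and $\sigma'(v)=\theta_{i+1}(p'(v))$. On these two paths, $\theta_1,\dots,\theta_{i-1}$ agree and $\theta_i$ differs by exactly $\gamma$. Property 3 gives, for all $v,v'$,
$$\big|p'(v')_i-p(v)_i-\Delta\big|\le4\rho m.\tag{9}$$

We first bound the overlap of the ranges of $\sigma$ and $\sigma'$. By (4) and (9),
$$\gamma(\Delta+4\rho m)+(\sigma'(v')-\sigma(v))(v'-v)\ge0.$$
Take $(v,v')=(m,2m)$ and $(2m,m)$, and use $\Delta/m\le Q$. This yields
$$\sigma'(2m)\ge\sigma(m)-\gamma(Q+4\rho),\qquad \sigma(2m)\ge\sigma'(m)-\gamma(Q+4\rho).$$
Let $s_0=\max\{\sigma(0),\sigma'(0)\}$ and $s_1=\min\{\sigma(2m),\sigma'(2m)\}$. Both functions increase, so
$$s_1\ge\max\{\sigma(m),\sigma'(m)\}-\gamma(Q+4\rho)\ge s_0+G-\gamma(Q+4\rho).\tag{10}$$

Next we build a cycle inside this overlap. Let $r=\lfloor(s_1-s_0)/\gamma\rfloor$, and suppose $r\ge1$. For $0\le k\le r$, continuity gives a state $A_k$ on $p$ and a state $B_k$ on $p'$ at which $\theta_{i+1}=s_0+k\gamma$.

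Let $D=\lceil u'+2\rho m\rceil$. Property 3 gives $B_k(\{i,i+1\})\le D$. Also $D\le u'+4\rho m$, which is less than $C$ by readiness and at most $(Q+2)\Delta$ by (8). Lemma 1 now realizes the cycle
$$A_0\to B_1\to A_1\to B_2\to\dots\to B_r\to A_r\to A_0.$$
Each move $A_{k-1}\to B_k$ uses a slot of type $(\{i,i+1\},\gamma,D)$. All other moves are releases.

By (6), cloud $i+1$ has operating price zero in every slot except the last. An offline solution therefore pays only $D$: it buys $D$ units of that cloud and drops them in the last slot. By (9), the algorithm pays at least $\Delta-4\rho m$ for each move $A_{k-1}\to B_k$. Lemma 2 and (8) give
$$r\le\frac{\rho(Q+2)}{1-1/(5\rho)}\le\Big(\rho+\frac14\Big)(Q+2).$$
This bound holds trivially if $r\le0$. Combining it with (10),
$$\frac G\gamma\le r+1+Q+4\rho\le\Big(\rho+\frac54\Big)Q+6\rho+\frac32\le RQ.\qquad\square$$

**Step 4.** Put $\ell=3\ln Q$ and
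$$F_k(s)=\frac{([s-k\ell]^+)^k}{k!\,R^k}.$$
We claim that, for every $M$, the height of every $(n-k+1,M)$-ready state satisfies
$$h(u)\ge F_k(\ln u)\qquad(1\le u\le M).\tag{11}$$

Lemma 4 proves this for $k=1$. Let $k\ge2$. We may assume $u\ge Q^2$, since otherwise $F_k(\ln u)=0$. Put $\delta=\ln(1+1/Q)\le1/Q$ and $u_j=Q^2e^{j\delta}$, and let $J$ be the largest index with $u_J\le u$.

For $0\le j<J$, apply Lemma 5 at $u_j$, where $m\ge e^{j\delta}$. The induction hypothesis gives
$$h(u_{j+1})-h(u_j)\ge\frac\delta R\,F_{k-1}(j\delta).$$
The function $F_{k-1}$ is nondecreasing and vanishes on $(-\infty,0]$. Moreover, $(J-1)\delta\ge\ln u-2\ln Q-2\delta\ge\ln u-\ell$. Summing over $j$ gives
$$h(u)\ge\frac1R\int_{-\infty}^{\ln u-\ell}F_{k-1}(s)\,ds=F_k(\ln u),$$
which proves (11).

If $C<Q$, then (7) is immediate. Otherwise let $M=\lceil C/Q\rceil\le2C/Q$. The state 0 is $(1,M)$-ready, so Lemma 4 and (11) give
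$$R\ge h(M)\ge F_n(\ln C-\ell).$$
Rearranging yields (7).

For the two consequences we may assume $\rho\le\ln C$, so the last term of (7) is $o(\ln C)$. The first consequence follows at once. For $n=\lceil\ln\ln C\rceil$, we have $(n!)^{1/n}=(1+o(1))n/e$ and $R^{1/n}\le(1+o(1))e$. Then (7) gives $\ln C\le(1+o(1))R\ln\ln C$. This completes the proof of Theorem 1. □

### E. Generalization

For separable regularizers, two clouds can take turns in the induction.

*Theorem 2:* On $\mathcal N(2,C)$, as $C\to\infty$:

1. every separable regularizer has ratio at least $(1-o(1))\ln C/\ln\ln C$;
2. the entropic regularizer (3) has ratio at least $\ln C-O(\ln\ln C)$, uniformly over all $\varepsilon,\eta>0$ common to the two clouds.

*Proof:* We may assume that $\rho\le\ln C$ and that $C$ is large. Let $M=\lceil C/Q\rceil$.

For $\Phi=\phi_1(x_1)+\phi_2(x_2)$, each path in Lemma 3 changes only one coordinate. The height of cloud $i$ is thus $h_i(u)=\phi_i'(u)-\phi_i'(0)$, whatever the starting state. Lemma 5 gives $h_1(u')-h_1(u)\ge h_2(m)/(RQ)$. Relabeling the clouds gives the same inequality with 1 and 2 exchanged, and shows that both heights satisfy Lemma 4.

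The induction of Step 4 now proves (11) for both heights and every $k$. Hence (7) holds with any positive integer in place of $n$, and we take $\lceil\ln\ln C\rceil$.

For (3), both heights equal $h(u)=\eta^{-1}\ln(1+u/\varepsilon)$. Lemma 4 gives $1/\rho\le h(1)\le1/(\eta\varepsilon)$ and $h(M)\le R$. Therefore
$$\min\{\varepsilon,M\}\ln2\le\varepsilon\ln(1+M/\varepsilon)\le\rho R.$$
Since $M>2R^2$ for large $C$, it follows that $\varepsilon\le2R^2$.

Apply Lemma 5 with $u'=M$. Here $h(u')-h(u)\le1/(\eta Q)$ and $m\ge C/(2Q^3)$, so
$$R\ge\ln(1+m/\varepsilon)\ge\ln C-O(\ln\ln C).\qquad\square$$

*Remarks:* The subproblem of [11] replaces the capacity constraints by its constraints (3d) and (3e). These are vacuous on our inputs, whose workloads never exceed $C$. The optimality certificate in Lemma 1 does not use the upper bounds either. Part 2 therefore applies to the algorithm of [11] exactly as published.

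*Corollary 1 (normalization):* If fractional workloads are allowed on $\mathcal N(1,1)$, no regularized algorithm has a finite competitive ratio.

*Proof:* Suppose $\Phi$ is $\rho$-competitive there. Multiplying workloads, allocations, and costs by $C$ shows that $C\Phi(x/C)$ is $\rho$-competitive on $\mathcal N(1,C)$. This contradicts (7) for large $C$. □

Regularized Fixed Horizon Control (RFHC) [11] divides time into prediction windows of length $w$. It keeps the regularized decision in the last slot of each window and optimizes the other slots.

*Corollary 2 (prediction):* Theorems 1 and 2 also hold for RFHC built on the respective regularizers, for every window length $w$.

*Proof:* Before each slot of an input, insert $w-1$ slots with zero workload and zero operating prices. This changes neither the optimum nor the regularized states in the original slots. RFHC uses the regularized decisions in those slots. By the triangle inequality for $[\cdot]^+$, it pays at least what the regularized algorithm pays on the original input. So if RFHC is $\rho$-competitive, the regularized algorithm is too. □

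## IV. Matching Regularizers

### A. Algorithm Design

Section III-C suggests that the height should grow exponentially in $\ln u$, that is, as a power of $u$. For $0<\alpha<1$, we therefore run (2) with
$$\Phi_\alpha(x)=\frac1{1+\alpha}\sum_e b_e\,x_e^{1+\alpha}.$$
The capacity constraints are imposed directly through $K_t$.

### B. Competitive Analysis

*Theorem 3:* On every two-tier network with $n$ stateful resources, integer capacities at most $C$, and integer workloads, $\Phi_\alpha$ has competitive ratio at most
$$C^\alpha+n^{2\alpha}(1+1/\alpha)^{1+\alpha}.$$

*Theorem 4:* Under the same assumptions with $n=1$, the regularizer (3) with $\varepsilon=1/2$ and $\eta=\sqrt{\ln(1+2C)}$ has competitive ratio at most $7\eta$.

*Remarks:* Let $L=\ln C$ be large, and take $\alpha=(\ln L-2\ln\ln L)/L$. Then $C^\alpha=L/\ln^2L$. If $\ln n=o(L/\ln L)$, Theorem 3 gives $(1+o(1))L/\ln L$. This matches part 2 of Theorem 1 and part 1 of Theorem 2. For arbitrary $n$, the smaller of this $\alpha$ and $1/\ln(3n)$ gives $O(\log n+L/\ln L)$. Theorem 4 matches part 1 of Theorem 1 for $n=1$, up to a constant factor.

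Both regularizers have the form $\sum_e b_e\phi(x_e)$. Adding a linear term does not affect (2), so we take $\phi'(0)=0$. Thus $\phi'(x)=x^\alpha$ or $\phi'(x)=\eta^{-1}\ln(1+2x)$, respectively. Let $(y_t)$ be an offline optimum, and define
$$\theta_{et}=b_e\phi'(x_{et}),\qquad g_{et}=a_{et}+\theta_{et}-\theta_{e,t-1}.$$
For a stateless resource, $g_{et}=a_{et}$.

**Step 1.** We decompose $g_t$ into covering constraints. Call a set $S$ of resources *tight at $t$* if $d_{St}:=x_t(S)$ is an integer and $z(S)\ge d_{St}$ for all $z\in K_t$.

*Lemma 6:* There are weights $\gamma_{St}\ge0$ on the tight sets such that $g_{et}=\sum_{S\ni e}\gamma_{St}$ for all $e$.

*Proof:* The vector $g_t$ is the gradient of (2) at $x_t$. The KKT conditions give $g_t=\sum_S\gamma_{St}\mathbf 1_S-\nu$. The sets $S$ come from the active constraints among (1) and $x_e\ge0$, so they are tight. The vector $\nu\ge0$ is supported on resources with $x_{et}=C_e$.

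For such a resource, $x_{et}\ge x_{e,t-1}$, so $g_{et}\ge0$. Hence $\nu_e\le\sum_{S\ni e}\gamma_{St}$. Moreover, if $S\ni e$ is tight, then so is $S\setminus\{e\}$, because $C_e$ is an integer and $z_e\le C_e$ on $K_t$.

Move a total weight of $\nu_e$ from sets $S\ni e$ to the corresponding sets $S\setminus\{e\}$. This eliminates $\nu_e$ and affects no other coordinate. Repeat for every $e$. □

**Step 2.** We charge $g$ to the optimum, one level at a time. For $s>0$, let
$$A_e(s)=\sum_{t:\,y_{et}>s}a_{et},\qquad B_e(s)=b_e\,\big|\{t:y_{e,t-1}\le s<y_{et}\}\big|.$$
Then $OPT=\sum_e\int_0^\infty(A_e(s)+B_e(s))\,ds$.

*Lemma 7:* For every resource $e$ and all $s,H>0$,
$$\sum_{t:\ y_{et}>s,\ x_{et}\le H}g_{et}\ \le\ A_e(s)+\phi'(H)B_e(s).$$

*Proof:* Let $\hat\theta_t=b_e\phi'(\min\{x_{et},H\})$. We have
$$g_{et}\,\mathbf 1[x_{et}\le H]\le a_{et}+\hat\theta_t-\hat\theta_{t-1}.$$
Indeed, if $x_{et}\le H$, then $\hat\theta_t=\theta_{et}$ and $\hat\theta_{t-1}\le\theta_{e,t-1}$. Otherwise the right side is nonnegative.

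Sum over each maximal interval of slots in which $y_{et}>s$. On each interval, the differences telescope to at most $b_e\phi'(H)$. □

**Step 3.** We bound the operating cost. Since $\phi'$ increases,
$$x_{et}(\theta_{et}-\theta_{e,t-1})\ge b_e\int_{x_{e,t-1}}^{x_{et}}s\,d\phi'(s).$$
The sum of the right side over $t$ is nonnegative, because $x_0=0$. Using Lemma 6, and then integrating Lemma 7 over $s$ with $H=C$, we obtain
$$\sum_t\langle a_t,x_t\rangle\le\sum_t\langle g_t,x_t\rangle\le\sum_t\langle g_t,y_t\rangle\le\max\{1,\phi'(C)\}\,OPT.\tag{12}$$
The factor equals $C^\alpha$ in Theorem 3 and $\eta$ in Theorem 4.

**Step 4.1.** We bound the reconfiguration cost of $\Phi_\alpha$. Concavity of $x^\alpha$, together with $a_{et},g_{et}\ge0$, gives
$$b_e[x_{et}-x_{e,t-1}]^+\le\frac1\alpha\,x_{et}^{1-\alpha}g_{et}.$$
By Hölder's inequality, the sum of $x_{et}^{1-\alpha}$ over the stateful members of a tight set $S$ is at most $n^\alpha d_{St}^{1-\alpha}$. By Lemma 6, the reconfiguration cost is therefore at most $n^\alpha W/\alpha$, where
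$$W=\sum_t\ \sum_{S:\,d_{St}\ge1}\gamma_{St}\,d_{St}^{1-\alpha}.$$

Put $\beta=\alpha/(1+\alpha)$, and consider a tight set $S$ with $d=d_{St}\ge1$. Since $y_t(S)\ge d$, we also have $\sum_{e\in S}\min\{y_{et},d\}\ge d$. Discarding the lowest $\beta d/n$ units of each stateful resource gives
$$(1-\beta)d\le\sum_{\substack{e\in S\\ b_e>0}}\int_{\beta d/n}^{d}\mathbf 1[y_{et}>s]\,ds+\sum_{\substack{e\in S\\ b_e=0}}y_{et}.$$
Multiply by $\gamma_{St}d^{-\alpha}$ and sum over $S$ and $t$. The left side becomes $(1-\beta)W$. Since $d\ge1$, a stateless resource contributes at most $\sum_ta_{et}y_{et}$ to the right side.

Now fix a stateful resource $e$ and a level $s$. Every term that counts this level satisfies
$$x_{et}\le d\le ns/\beta\qquad\text{and}\qquad d^{-\alpha}\le\min\{1,s^{-\alpha}\}.$$
By Lemma 7 with $H=ns/\beta$, these terms total at most $A_e(s)+(n/\beta)^\alpha B_e(s)$. Integrating over $s$ and summing over $e$ gives $(1-\beta)W\le(n/\beta)^\alpha OPT$.

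The reconfiguration cost is thus at most $n^{2\alpha}(1+1/\alpha)^{1+\alpha}OPT$. Adding (12) proves Theorem 3. □

**Step 4.2.** We bound the reconfiguration cost in Theorem 4. Let $e$ be the stateful resource, and write $X_t=x_{et}+1/2$. We use the potential $b_e[2y_{et}-X_t]^+$, which is nonnegative and initially zero.

In slot $t$, let the optimum move first. This raises the potential by at most twice its reconfiguration cost. The algorithm's move then falls into one of three cases.

- If $X_t\le X_{t-1}$, the algorithm pays no reconfiguration cost. Since $g_{et}\ge0$, the potential rises by at most $2b_ey_{et}\ln(X_{t-1}/X_t)\le2\eta a_{et}y_{et}$.
- If $X_{t-1}<X_t\le2y_{et}$, the potential falls by exactly the reconfiguration cost.
- If $X_t>\max\{X_{t-1},2y_{et}\}$, the potential does not rise. Every tight set $S\ni e$ has $d_{St}\ge x_{et}>0$, so $d_{St}\ge1$ and $X_t\le\frac32d_{St}$. Hence $y_{et}<\frac34d_{St}$ and $y_t(S\setminus\{e\})\ge X_t/6$. Lemma 6 gives
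$$b_e(X_t-X_{t-1})\le\eta X_tg_{et}\le6\eta\sum_{e'\ne e}a_{e't}\,y_{e't}.$$

Since $\eta\ge1$, summing over $t$ bounds the reconfiguration cost by $6\eta\,OPT$. Adding (12) proves Theorem 4. □

### C. Generalization

These proofs use only that $K_t$ is defined by integer capacities and by inequalities $x(S)\ge d$ with integer $d$. By max-flow min-cut, Theorems 3 and 4 therefore hold for any number of tiers, provided the workload may follow any path of permitted links to the top tier.

## V. Related Work

*Fixed Regularizers:* Buchbinder, Chen, and Naor [5] introduced the entropic algorithm for covering with operating and movement costs, and Jiao *et al.* [11] adapted it to cloud networks. Our use of KKT multipliers and our bound on the operating cost follow their approach. Removing saturated resources in Lemma 6 is the idea behind knapsack-cover inequalities [7]. Power regularizers are familiar in online learning [1], [8].

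There are also positive results on the reach of regularization. Srebro, Sridharan, and Tewari [13] show that mirror descent with a suitable regularizer has nearly optimal regret for a broad class of problems. Goel *et al.* [9] obtain an optimal competitive ratio by regularization for strongly convex costs with squared Euclidean movement.

*Scale-Adaptive Algorithms:* Bansal and Coester [2] identify changing scales as an obstacle in online metric allocation. They argue informally that the regularizer must adapt, and they design a time-varying one. Bhattacharya *et al.* [3] chase positive bodies with an entropic shift that depends on the current constraint. They note, citing Buchbinder and Naor, that an analysis by monotone dual solutions cannot avoid a dependence on the range of the coefficients (see also [6]). They remove that dependence by decreasing the dual solution, as do Gupta and Nagarajan [10]. Our truncation in Step 4.1 serves a similar purpose.

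The observations in [2] and [3] are the closest precedents that we know for Theorem 1. The first motivates an algorithm, and the second limits a method of proof. Theorem 1 bounds the actual cost of every algorithm of the form (2). The classical $\Omega(\log n)$ bound from task systems [4] applies to all algorithms, but does not grow with capacity.

## VI. Conclusion

For integer workloads and capacities at most $C$, the best worst-case ratio of a fixed regularizer is $(1+o(1))\ln C/\ln\ln C$ on two-tier networks with $\lceil\ln\ln C\rceil$ stateful resources. A power regularizer attains this value, and the entropic algorithm of [11] falls short of it already with two stateful clouds. A capacity-independent guarantee requires leaving the class (2).

We have not determined the best ratio of nonseparable regularizers for fixed $n\ge2$, which lies between $\Omega((\log C)^{n/(n+1)})$ and $O(\log C/\log\log C)$. Our lower bounds also do not cover the receding-horizon algorithm RRHC of [11].
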